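# Local Rules for Global MAP: Random Node Potentials Need Not Help

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Kohli and Shah showed that repeated optimization over random balls approximates the MAP assignment of a pair-wise Markov random field with polynomial growth. On a two-dimensional grid, their bound for radius at most $K$ is a relative error of $O(\log K/K)$. Their simulations, which use random node potentials, did far better. We show that random node potentials alone cannot improve the rate beyond $1/K$.

Consider binary labels on the eight-neighbor grid, with independent node weights uniform on $[-1,1]$. For every large $K$ we design edge potentials that are independent of the node weights and bounded by a large absolute constant. With probability at least $0.99$, updates of radius at most $K$ then have a fixed point with error $\Omega(1/K)$. With fixed radius $K$ and random centers, the expected error is $\Omega(1/K)$ from every locally computed start, however many iterations are run. A matching upper bound holds. The proof protects a symbol against noise at all scales while losing only a constant factor in coupling strength per unit width.

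## 1 Introduction

A simple way to approximate the maximum a posteriori (MAP) assignment of a Markov random field (MRF) is to pick a ball, re-optimize the labels inside it, and repeat. Jung, Kohli and Shah [11] proved that their version of this rule, LOC-ALGO, achieves error $\varepsilon$ with radius $O(\varepsilon^{-1}\log\varepsilon^{-1})$ on graphs of fixed polynomial growth. On grids with random potentials they observed much smaller errors, and suggested that tighter guarantees should hold in practice. We ask whether random node potentials suffice for such a guarantee.

**Related Work.** In two dimensions there is good reason to expect that they do. Without noise, error $1/K$ occurs for a ferromagnet in a weak uniform field, since only a very large region gains by flipping. Random fields destroy this example, as predicted by Imry and Ma [10] and proved by Aizenman and Wehr [2]. For the nearest-neighbor ferromagnet with Gaussian fields, boundary influence decays exponentially [1, 7]. With coupling $\alpha$, order survives only up to length $\exp(\Theta(\alpha^{4/3}))$ [6], which is bounded when $\alpha$ is fixed. Dario, Harel and Peled [5] show that boundary conditions have a vanishing effect on spatial averages in general two-dimensional systems with Gaussian fields. A lower bound must therefore use competing assignments that such averages cannot tell apart.

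The closest construction we know is that of Balasubramanian, Davydova, Lin and Thorngren [4]. They alternate repetition and parity refinements to obtain a thermally and perturbatively stable classical model in two dimensions. We also combine repetition with redundant encodings. Our problem concerns maximizers under random fields, and requires an energy barrier proportional to width.

Several ingredients are borrowed. Repetition against random errors in Ising coefficients appears in [16], expanders of equality constraints in [13], and hierarchical simulation in [9]. Hiding a symbol in a coset goes back to Wyner [14]. Maxima under random parity constraints were related to quantiles in [8]. Growing codes with a convergent product of overheads are used in [15].

**Our Contribution.** We prove that, under node noise of constant strength, the worst error over bounded edge potentials on the eight-neighbor grid is $\Theta(1/K)$. No logarithmic factor is lost. We know of no earlier bound of this order, for unbounded $K$, on a two-dimensional grid with such noise.

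The main device sends a symbol along many parallel paths as any word of a random coset. The maximizer picks the word that best fits the noise. The resulting value hardly depends on the coset, although words of different cosets disagree on almost every path. Noise is thus suppressed at almost no cost in strength, and the step can be iterated indefinitely.

The edge potentials are designed, their bound is very large, and diagonal edges are used for crossings. The result therefore does not contradict the simulations in [11], which use the four-neighbor grid with random or hardcore interactions.

**Organization.** Section 2 states the results and Section 3 describes the construction. Section 4 proves the main theorem from lemmas established in the appendices.

## 2 Main Results

**Definitions & Problem Statement.** Let $G$ be a square box of $n$ nodes in $\mathbb Z^2$, with nodes adjacent when their $\ell_\infty$ distance is one. All distances in the plane are $\ell_\infty$ distances. For $\mathbf x\in\{0,1\}^n$ let

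$$H(\mathbf x)=\sum_i\theta_ix_i+\sum_{i\sim j}\psi_{ij}(x_i,x_j),\qquad \psi_{ij}:\{0,1\}^2\to[0,\alpha].$$

The $\theta_i$ are independent and uniform on $[-1,1]$, as in Setup 1 of [11], and are independent of $\psi$. Almost surely, distinct assignments have distinct values. Let $\mathbf x^*$ be the maximizer. Since $0\le H(\mathbf x^*)\le(4\alpha+1)n$, a loss of $\Omega(n/K)$ is a relative error of $\Omega(1/K)$. This remains true after shifting the node terms to be non-negative.

**Local Rules.** An *update of radius $K$* at $u$ maximizes $H$ over the labels at distance less than $K$ from $u$, with the other labels fixed. The *fixed-radius rule* applies such updates at independent uniform centers, producing $\mathbf x_0,\mathbf x_1,\dots$.

The start $\mathbf x_0$ is *local* if each label is determined by the potentials within distance $K/2$ and by shared randomness independent of the instance and the centers. Constant and uniformly random starts are local.

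**Statement of Main Result.**

**Theorem 1.** *There are absolute constants $\alpha,c,K_0>0$ such that for every $K\ge K_0$ and every eight-neighbor grid of side at least $7K$, there is a random choice of edge potentials in $[0,\alpha]$, independent of $\theta$, with the following properties.*

*(a) With probability at least $0.99$, some assignment $\widehat{\mathbf x}$ is unchanged by every update of radius at most $K$ and satisfies*
$$H(\mathbf x^*)-H(\widehat{\mathbf x})\ge cn/K.$$

*(b) From every local start, the fixed-radius rule satisfies*
$$\mathbb E\Big[H(\mathbf x^*)-\sup_{t\ge0}H(\mathbf x_t)\Big]\ge cn/K.$$

By averaging, $\psi$ can be taken deterministic in (a), and in (b) once the starting rule is given. Part (a) applies to every schedule and every distribution of radii bounded by $K$. In particular, LOC-ALGO, which allows an arbitrary start, needs maximum radius $\Omega(1/\varepsilon)$ even with random node potentials.

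A routine partition argument (Appendix E) shows that the order is exact.

**Proposition 1.** *For all edge potentials in $[0,\alpha]$, an assignment unchanged by all updates of radius $K$ loses at most $18\alpha n/K$. From any start, the fixed-radius rule has expected loss at most $(22\alpha+1)n/K$ after $\lceil n\ln K\rceil$ iterations.*

## 3 Construction Description

Throughout, $q$ is a power of two, at least a large absolute constant $q_0$, and $\Sigma_q=\mathbb F_2^{\log_2q}$. Constants $C,c>0$ do not depend on $q$.

**Networks.** A *$q$-network* is a finite bipartite graph without isolated vertices. Its vertices, called *elements*, are *variables* of degree at most $q^{25}$ and *checks* of degree at most three. A *program* gives each check $a$ a nonempty $\mathbb F_2$-affine relation $R_a$ on the $\Sigma_q$-values of its variables.

A *$(q,\kappa)$-layout* gives each element a position in $\mathbb Z^2$. It gives each edge a walk from one end to the other, with exactly $q^2$ steps of length zero or one. For each time $0\le i\le q^2$, no point may be occupied by more than $\kappa$ walks at time $i$.

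**Models.** A *model* on a network gives each element $e$ an independent random *seed* $\omega_e$ and a *term* $t_e$.

- For a variable $v$, the seed determines a finite nonempty state space $S_v$ and $t_v:S_v\to\mathbb R$.
- For a check $a$, the term $t_a:\prod_{v\sim a}S_v\to\mathbb R$ is determined by $R_a$ and the seeds of $a$ and its variables. Changing one argument changes $t_a$ by at most $1$.

The objective is $E=\sum_et_e$. Seeds will consist of node weights and auxiliary random bits, called *coins*. The requirements above must hold for all seeds, including those with node weights outside $[-1,1]$.

Put $s=q^{-70}$ and $\gamma=\frac13+q^{-1/2}$. A variable is *good* if $S_v=\Sigma_q$ and $t_v$ varies by at most $s$. A check is *good* if its variables are good, $t_a$ varies by at most $s$ on $R_a$, and every value on $R_a$ exceeds every value off $R_a$ by at least $\gamma$. The model has *quality $q$* if, for every program, each element is good with probability at least $1-q^{-600}$.

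**Reductions.** A *reduction of gain $M$* from $E$ on $N$ to $E'$ on $N'$ gives each element of $N$ a *parent* in $N'$. Adjacent elements have equal or adjacent parents. The seed of a parent consists of its children's seeds and fresh coins. For every program of $N'$ and all seeds, there must be a program of $N$, a number $h$, and maps $\pi,\iota$ between assignments such that

$$E(y)\le h+ME'(\pi y),\qquad E(\iota z)=h+ME'(z),\qquad \pi\iota z=z.\tag{1}$$

We also require locality.

- The relation of a child of $e$ is determined by the relation of $e$, if any, and the coins of $e$ and its neighbors.
- $(\pi y)_v$ is determined by $\omega_v$ and by $y$ on the children of $v$.
- On the children of $e$, the assignment $\iota z$ is determined by the states, seeds and relations within graph distance two of $e$.

We use the same terminology when $E$ is the function $H$ on a set of grid nodes. The children are then nodes, their seeds are the $\theta_i$, and edge potentials replace relations.

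**Balancing.** Given a model, add a uniform coin $u_v\in\Sigma_q$ to the seed of each variable. Where $S_v=\Sigma_q$, let state $z_v$ stand for the old state $z_v+u_v$. Run the old model with the translated relations $R_a+u$. This is a reduction of gain one that preserves quality. We call the resulting model *balanced*.

**One Refinement.** We now turn a $2q$-network $N'$ into a $q$-network $N$. Set

$$g=q^{12},\qquad k=g/q,\qquad D=q^{13},\qquad B=q^{96},\qquad L=q^{110}.$$

We first need a way to impose an affine relation on $m\le3g$ variables. Such a relation can be written as $m$ vector equations $\sum_jA_{ij}z_j=\sigma_i$. Express each equation by a chain of $m$ checks, with auxiliary variables for the partial sums, and repeat every check $g$ times. We call this a *station*. It has size at most $Cq^{36}$, and its graph does not depend on the relation. Every tuple in the relation has a satisfying extension. Every extension of any other tuple violates at least $g$ checks.

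We also need a simple $D$-regular bipartite graph $X$ on $q^{122}$ vertices, in which every set $U$ of at most half the vertices has at least $D|U|/4$ outgoing edges. By [12], repeated 2-lifts of $K_{D,D}$ can keep the second eigenvalue at most $2\sqrt{D-1}$, which gives such a graph.

*The children of a variable $v$* form the following gadget.

1. Take a copy of $X$ and call its vertices *sites*. Each site holds a pair of variables. Its value is *valid* if it lies in $\Sigma_q\times\mathbb F_2\cong\Sigma_{2q}$, where $\mathbb F_2$ is a fixed subspace of $\Sigma_q$.
2. On each edge of $X$ put two checks, one per component. Together they say that the two site values are equal and valid.
3. Reserve $B$ sites for each check adjacent to $v$, using disjoint sets. Give each reserved site $g$ further variables, its *ports*.
4. For each reserved site, use coins of $v$ to choose an independent uniform affine map $\Phi:\mathbb F_2^k\times\Sigma_{2q}\to\Sigma_q^g$. Put $\mathcal C_b=\Phi(\mathbb F_2^k,b)$. Add a station saying that the site has a valid value $b$ and its ports spell a word of $\mathcal C_b$.

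A site's pair, together with its ports and station if it has them, is its *block*.

*The children of a check $a$* form $B$ *links*. The $i$th link uses the $i$th site reserved for $a$ in each adjacent variable.

5. Join each port of these sites to a new *inner port* by a *lane*. A lane is a path with $L$ edges whose checks are equalities.
6. Put a station on the inner ports of the link. It says that, for some $z\in R_a$, the word arriving from each $v$ lies in that site's $\mathcal C_{z_v}$.

All these relations are nonempty and affine. Variable degrees are at most $Cg^2\le q^{25}$, so $N$ is a $q$-network.

## 4 Proof of Theorem 1

Repeated refinement gives the following lemma. Inequality (2) says that strength per unit width stays bounded below.

**Lemma 1.** *There are absolute constants $\alpha,c>0$ and, for each $q\ge q_0$, numbers $\kappa\ge4$ and $M,\Lambda>0$ with*

$$\kappa q^2M\ge c\Lambda\tag{2}$$

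*and $\Lambda(q)\le\Lambda(2q)\le q^{110}\Lambda(q)$, such that the following holds. Every $q$-network with a $(q,\kappa)$-layout has a balanced model $E$ of quality $q$ and disjoint sets $V_e$ of grid nodes with these properties.*

1. *$V_e$ lies within distance $10q^2\Lambda$ of $\Lambda\operatorname{pos}(e)$. The seed $\omega_e$ consists of $(\theta_i)_{i\in V_e}$ and coins.*
2. *The program and the coins determine edge potentials in $[0,\alpha]$. These vanish except within or between the sets of equal or adjacent elements. The relation $R_a$ affects only potentials inside $V_a$.*
3. *For each connected component of the network and all seeds, (1) holds between $H$ on its nodes and $E$ on its elements, with gain $M$.*
4. *$(\pi\mathbf x)_v$ is determined by $\omega_v$ and $\mathbf x|_{V_v}$. The labels $(\iota z)|_{V_e}$ are determined by the states, seeds and relations within graph distance $4\log_2q$ of $e$.*

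We also need cancellation of noise. A *piece* is a set $F$ of elements together with a set of *terminal* variables, which includes all variables outside $F$ adjacent to $F$. Its *value* $\phi_F(z)$ is the maximum of $\sum_{e\in F}t_e$ with the terminals fixed to $z$. Call $z$ *feasible* if it extends to an assignment satisfying all checks of $F$.

**Lemma 2.** *Fix a program in a balanced model of quality $q$.*

*(i) Take $m$ pieces that are disjoint, terminals included, and two feasible terminal assignments for each. Let $d_i$ be the difference of the two values of piece $i$ if all its elements are good and that difference has magnitude at most $\nu$. Otherwise let $d_i=0$. Then $|\sum_id_i|\le q\nu\sqrt m$, except with probability $2e^{-q^2/2}$.*

*(ii) Take a path of at most $m$ elements with equality checks. A check may have up to four parallel copies, counted as one element whose term is their sum. Outside an event of probability $8qm^2e^{-q^2/2}$, if all elements are good then*
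$$\Big|\sum_{e\in I}\big(t_e(b)-t_e(0)\big)\Big|\le16qs\sqrt m$$
*for all intervals $I$ and all $b\in\Sigma_q$. Here $t_e(b)$ has every argument equal to $b$.*

Lemma 2 is proved in Appendix A. We now derive Theorem 1.

*The instance.* Let $q$ be largest with $q^3\Lambda(q)\le K$, and put $\ell=q^2\Lambda$. Then $q\le K/\ell\le8q^{111}$, and $q\to\infty$ with $K$. Put $m=\lfloor3K/(2\ell)\rfloor$.

A *strand* has variables $v_0,\dots,v_m$, with four parallel equality checks between consecutive ones. One more check says $z_{v_m}=\tau$, where $\tau\in\Sigma_q$ is uniform and chosen independently for each strand. Lay the strand along a row, with every walk moving right at unit speed.

Start $\lfloor\kappa/4\rfloor$ strands at each integer point of $[0,q^2)\times[0,K/\Lambda]$. A point and a time determine the starting point of any strand with a walk there, so this is a $(q,\kappa)$-layout. By (2), the number of strands is at least $cK/M$.

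Apply Lemma 1. Each strand occupies nodes within $o(K)$ of a horizontal segment running from abscissa $0$ to abscissa $3K$. Everything lies in the tile $[-2K,5K)^2$. Put independent copies in $\Omega(n/K^2)$ disjoint tiles of $G$, and set all other edge potentials to zero. Different strands do not interact, so each evolves separately under updates. It suffices to lose $M/4$ on a constant fraction of them.

Call a strand *regular* if its elements are good and all interval sums in Lemma 2(ii) are at most $1/100$ in magnitude. Since $m\le Cq^{111}$, this has probability $1-o(1)$.

On a regular strand, measure the objective without the last check relative to its value at zero. Constant assignments then have value in $[-1/100,1/100]$. An assignment with $V\ge1$ unequal consecutive pairs has value at most

$$\frac{V+1}{100}-\frac{4V}3.\tag{3}$$

The last check varies by at most one. Hence every constant assignment beats every non-constant one. Also, the constant $\tau$ beats every other constant by at least $1/4$.

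*Part (a).* On a regular strand, write $\iota b$ for the image of the constant assignment $b$. Suppose $\mathbf x$ differs from $\iota b$ only inside a ball of radius $K$. The ball misses $V_{v_0}$ or $V_{v_m}$, so $\pi\mathbf x$ takes the value $b$ somewhere. It is therefore either the constant $b$ or non-constant. By (1), $H(\mathbf x)\le H(\iota b)$. Thus no update changes $\iota b$.

If $b\ne\tau$, the assignment $\iota b$ loses at least $M/4$. Use such an assignment on every regular strand, and the optimum elsewhere. By Markov's inequality, at least half the strands are regular with probability $1-o(1)$. This proves (a).

*Part (b).* Fix a strand and consider the first two update balls that meet it. Only $O(K^2)$ centers give such balls. So with probability at least an absolute constant, both centers lie within $K/2$ of the strand's row, the first has abscissa in $[0.8K,0.9K]$, and the second has abscissa in $[2.1K,2.2K]$. Condition on centers of this kind.

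Let $\mathbf y$ be the strand's assignment after the first of these updates, and let $b=(\pi\mathbf y)_{v_0}$. The symbol $\tau$ affects only potentials near abscissa $3K$. Because the start is local, $b$ is independent of $\tau$. Hence, with probability $1-o(1)$, the strand is regular and $b\ne\tau$. Assume both.

Replace the strand's node weights outside the first ball by very large positive or negative numbers that force their current labels. Then $\mathbf y$ is the unique maximizer of the modified $H$. Write $\widetilde E,\widetilde\pi,\widetilde\iota$ for the objects defined by the modified seeds. By (1), $z=\widetilde\pi\mathbf y$ maximizes $\widetilde E$, and $\mathbf y=\widetilde\iota z$.

Let $m'=\lfloor1.7K/(2\ell)\rfloor$. The seeds of the initial path $v_0,\dots,v_{m'}$ are unmodified. If $z$ were non-constant there, setting these variables to $z_{v_{m'}}$ would increase $\widetilde E$, by (3) for this path. So $z$ equals $b$ there.

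By Lemma 1(4) and $\ell\log q=o(K)$, the assignment $\mathbf y$ agrees with $\iota b$ up to abscissa $1.5K$. In particular, they agree outside the second ball. No update changes $\iota b$, so the second update produces $\iota b$, and the strand stays there forever.

Updates never decrease the strand's value. It therefore loses at least $M/4$ at all times. Summing over strands proves (b). □

**Proof of Lemma 1.** We use three lemmas, proved in Appendices B, C and D. In the first two, $N$ is the refinement of a $2q$-network $N'$.

**Lemma 3.** *Every balanced model of quality $q$ on $N$ has a reduction of gain $Bg$ to a model of quality $2q$ on $N'$.*

**Lemma 4.** *Let $r=\lfloor Lq^2/(4q^2+2q)\rfloor$. If $N'$ has a $(2q,\kappa')$-layout with $\kappa'\ge q^{1000}$, then $N$ has a $(q,\kappa)$-layout with*
$$\kappa=16q^{-2}(1+C_0/q)\,\kappa',$$
*where $C_0$ is absolute. Each child of $e$ lies within $6q^2r$ of $r\operatorname{pos}(e)$.*

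**Lemma 5.** *For fixed $q_0,\kappa_0$ there are $\alpha,\beta,M_0>0$ with the following property. For every $q_0$-network with a $(q_0,\kappa_0)$-layout, there is a reduction of gain $M_0$ from a grid objective, with edge potentials in $[0,\alpha]$, to a model of quality $q_0$. The children of $e$ lie within $6q_0^2\beta$ of $\beta\operatorname{pos}(e)$, and property 2 of Lemma 1 holds.*

Write $q_j=2^jq_0$ and $q=q_J$. Define

$$\kappa_0=q_0^{1000},\qquad \kappa_{j+1}=\frac{q_j^2\,\kappa_j}{16(1+C_0/q_j)}.$$

For large $q_0$ we have $\kappa_j\ge q_j^{1000}$ for all $j$. Take $\kappa=\kappa_J$.

Refine the given network $J$ times, laying out each refinement by Lemma 4. Apply Lemma 5 to the last network. Then go back up, alternating balancing with Lemma 3, and finish by balancing. This composes $2J+2$ reductions, each acting separately on connected components. Put

$$M=M_0\prod_{j<J}B_jg_j,\qquad \Lambda=\beta\prod_{j<J}r_j.$$

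The relations (1) compose. The graph distances in the locality conditions add to at most $4J+4\le4\log_2q$. The displacements in the plane form a geometrically growing sum, bounded by $10q^2\Lambda$. This gives properties 1–4. The bounds on $\Lambda(2q)$ follow from $1\le r\le q^{110}$.

Finally, $L=q^2Bg$ and $4r\le L$. Passing from $q_j$ to $q_{j+1}$ therefore multiplies $\kappa q^2M/\Lambda$ by

$$\frac{L_j}{4r_j(1+C_0/q_j)}\ge\frac1{1+C_0/q_j}.$$

Since $\sum_j1/q_j<\infty$, inequality (2) follows. □

## 5 Conclusion

On the eight-neighbor grid with suitably large bounded edge potentials, local rules of radius $K$ have worst-case error $\Theta(1/K)$ even when every node weight is random. A better guarantee must use something more, such as attractiveness, randomness of the edge potentials, or weak interactions. We do not know whether the same lower bound holds on the four-neighbor grid. Our proof needs lanes to cross without interacting, which the diagonal edges provide.

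## A Proof of Lemma 2

(i) The $d_i$ depend on disjoint sets of seeds, so they are independent. For one piece, let $y,y'$ be satisfying extensions of its two terminal assignments. Add $y+y'$ to the balancing coins of its variables and terminals. This preserves the law of the seeds.

Each relation in the piece is affine and contains the restrictions of $y$ and $y'$, so it is invariant under translation by $y+y'$. The underlying relations, and hence the goodness of the elements, are unchanged. The two values of the piece are exchanged. Thus $d_i$ is symmetric, and Hoeffding's inequality applies.

(ii) Treat each element as a piece, with its arguments as terminals and $\nu=4s$. Split an interval into four classes by position modulo four. Apply (i) to each class, and take a union bound over intervals and symbols. □

## B Proof of Lemma 3

**The new model.** The *parts* of a variable gadget are its blocks and the edges of $X$. A part is *faulty* if it contains an element that is not good. Call $v$ *intact* if some site meets all faulty parts, and call the first such site *exceptional*.

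Since $X$ has no triangle, a variable that is not intact has two faulty parts with no common site. Such parts are faulty independently. The gadget has at most $Cq^{158}$ elements, so

$$\Pr[v\text{ is not intact}]\le(Cq^{158}q^{-600})^2\le q^{-700}.\tag{4}$$

If $v$ is intact, put $S_v=\Sigma_{2q}$. A gadget state is *consistent* with $b$ if every non-exceptional site has value $b$. If $v$ is not intact, let $S_v$ be the set of all gadget states, each consistent only with itself.

Let $G_e$ be the sum of the terms of the children of $e$. Let $G_v^*(z_v)$ be the maximum of $G_v$ over states consistent with $z_v$. Define

$$t'_v=\frac{G_v^*}{Bg},\qquad t'_a(z)=\frac1{Bg}\max\Big\{G_a+\sum_{v\sim a}\big(G_v-G_v^*(z_v)\big)\Big\}.$$

The maximum is over states of the gadgets of $a$ and its variables that are consistent with $z$.

If $z_v$ changes, replace the state of its gadget by a maximizer for the new $G_v^*$. The corresponding difference becomes zero, so it does not decrease. Only $Bg$ checks in $G_a$ are affected, each through one argument. Hence $t'_a$ decreases by at most one. By symmetry it changes by at most one, for all seeds.

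**The reduction.** Fix $z$. In each variable gadget, the variables left free by consistency split by blocks. No check joins free variables of two blocks, and each block is attached to at most one check of $N'$. The maximizations for different checks are therefore independent, and

$$\max\{E(y):y\text{ consistent with }z\}=Bg\,E'(z).$$

Let $\iota z$ be the maximizer, with ties broken lexicographically.

To define $\pi$, we make each intact gadget consistent without decreasing $E$. Let $b$ be the first most frequent valid value among its non-exceptional sites. Let $U$ be the set of non-exceptional sites with other values.

Every other valid value occupies at most half the sites, and an invalid site violates all its edges. By expansion, at least $(D/4-1)|U|/2$ edges between non-exceptional sites are violated.

Set the sites of $U$ to $b$, and give their blocks satisfying states. Each violated edge just counted gains at least $\gamma-s\ge1/4$. For each site of $U$, the losses are at most

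- $g$ on its lanes,
- $2$ on a possible edge to the exceptional site, and
- $Cq^{36}s\le1$ on its block and its other edges.

Since $D=qg$, the total change is non-negative, whatever the state outside the gadget.

Put $(\pi y)_v=b$, and keep the gadget state when $v$ is not intact. Treating the gadgets in turn proves (1) with $h=0$. The locality conditions follow from these definitions.

**Maxima over random cosets.** It remains to bound the quality. The following fact is what suppresses the noise.

**Lemma 6.** *Let $F:\Sigma_q^g\to\mathbb R$ change by at most $2\lambda$ when one coordinate changes. Let $\mathcal C$ be the image of a uniform affine map $\mathbb F_2^k\to\Sigma_q^g$. There is an interval of length $4q^2\lambda$, depending only on $F$, that contains $\max_{\mathcal C}F$ except with probability $2^{1-q}$.*

*Proof.* Let $\mu$ be the uniform measure. Let $x$ be the largest number for which $A=\{F\ge x\}$ has $\mu(A)\ge2^{-k-q}$. Then $\mu(F>x)<2^{-k-q}$, so $\max_{\mathcal C}F>x$ has probability at most $2^{-q}$.

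Put $d=2q^2$. By Shearer's inequality [3], some projection of $A$ onto $g-d$ coordinates has size at least $|A|^{1-d/g}$. Let $A'$ be the full preimage of that projection. Since $kd/g=2q$,

$$\mu(A')\ge\mu(A)^{1-d/g}\ge2^{-k+q}.$$

On $A'$ we have $F\ge x-2d\lambda$. The $2^k$ values of the affine map are uniform and pairwise independent. By Chebyshev's inequality, they all miss $A'$ with probability at most $2^{-q}$. □

**One link.** Regard a link together with its blocks as a piece whose terminals are the site pairs. Put $\lambda=16qs\sqrt L=16q^{-14}$. For each variable $v$ of the link, define

$$F_v(x)=\sum_{i=1}^g\ \sum_{e\text{ interior to lane }i\text{ from }v}\big(t_e(x_i)-t_e(0)\big).$$

Call the link *sound* if the following hold.

1. All its elements are good.
2. All interval sums in its lanes have magnitude at most $\lambda$.
3. For each of its codes and all $b\ne b'$, words of $\mathcal C_b$ and $\mathcal C_{b'}$ agree in at most $64k$ coordinates.
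4. For each $v$, the quantity $\max_{\mathcal C_b}F_v$ varies by at most $4q^2\lambda$ over $b\in\Sigma_{2q}$.

Lemma 2(ii) controls condition 2. For condition 3, there are at most $2q\cdot2^k$ differences to consider. Each is uniform, and has $64k$ or more zero coordinates with probability at most

$$\binom g{64k}q^{-64k}\le(e/64)^{64k}.$$

The lane terms do not depend on the codes, so Lemma 6 controls condition 4. Altogether, a link is unsound with probability at most $CgLq^{-600}+e^{-cq}$. The links of a check use disjoint seeds and codes, so

$$\Pr[a\text{ has two unsound links}]\le q^{-700}.\tag{5}$$

Consider a sound link. Measure each interior lane term relative to its value at zero. Measure other checks relative to a satisfying value, and other variables relative to any value. In a state with $V$ violated checks, the lanes split into at most $3g+V$ constant intervals. The value is therefore at most

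$$(3g+V)\lambda+Cq^{36}s-\gamma V\le Cq^{-2}-(\gamma-\lambda)V.\tag{6}$$

A state with no violation, carrying words $x_v$, has value

$$\sum_vF_v(x_v)+O(q^{-34})\ge-Cq^{-2}.$$

If $z\in R_a$, every choice of words $x_v\in\mathcal C_{z_v}$ extends to such a state. By (6), the maximizer has no violation. Condition 4 then shows that the value of the link varies by at most $Cq^{-12}$ on $R_a$.

If $z\notin R_a$, either a station is violated, or the inner ports encode some $z'\ne z$. In both cases $V\ge g-64k$. Hence every value of the link on $R_a$ exceeds every value off $R_a$ by at least $g(\gamma-C/q)$.

**Quality.** Suppose the variables of $a$ are intact and at most one link is unsound. Set aside the blocks and edges at exceptional sites, the links at these sites, and the unsound link. At most four links are set aside.

The material set aside meets the fixed site pairs in at most $Cq^{24}$ checks, and the terms of those pairs vary by at most $s$ each. Its optimal contribution thus varies by $O(q^{24})$ with $z$. Up to additive constants and errors $O(q^{24})$, we obtain

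$$G_v^*(b)=\sum_{\text{edges}}\phi(b)+\sum_{\text{blocks}}\phi(b),$$

$$Bg\,t'_a(z)=\sum_{\text{links}}\Big(\phi_{\text{link}}(z)-\sum_{\text{its blocks}}\phi(z_v)\Big).$$

The sums run over the remaining pieces. The first formula needs only that $v$ is intact.

Over valid values, a fault-free edge with equal ends varies by at most $2s$, and a fault-free block by at most $Cq^{-34}$. Split the edges of $X$ into $D$ perfect matchings. Condition on the codes and apply Lemma 2(i) to each family below, for all pairs of symbols or all pairs in $R_a$.

| Family | Number of pieces | $\nu$ | Variation of the sum |
|---|---|---|---|
| one matching | $\le q^{122}$ | $2q^{-70}$ | $Cq^{-8}$ |
| all blocks of $v$, or those reserved for $a$ | $\le q^{122}$ | $Cq^{-34}$ | $Cq^{28}$ |
| links of $a$, on $R_a$ | $q^{96}$ | $Cq^{-12}$ | $Cq^{37}$ |

The lemma is applied to each full family. Removing the pieces set aside changes its truncated sum by at most $4\nu$. All the bounds hold together except with probability $e^{-cq}$.

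Since $Bg=q^{108}$, the term $t'_v$, and the term $t'_a$ on $R_a$, vary by at most $Cq^{-71}\le(2q)^{-70}$. The gap between values of $t'_a$ on and off $R_a$ is at least

$$\frac{(B-4)g(\gamma-C/q)-Cq^{28}}{Bg}\ge\frac13+(2q)^{-1/2}.$$

By (4) and (5), the failure probability is at most $Cq^{-700}\le(2q)^{-600}$. The new model has quality $2q$. □

## C Proof of Lemma 4

Put $S=qr$. Choose an independent uniform shift $\xi\in\{0,\dots,S-1\}^2$ for each element and each edge of $N'$. Place all children of $e$, except the interiors of lanes, at $r\operatorname{pos}(e)+\xi_e$. Edges among these children get constant walks.

Let $f$ be an edge of $N'$ whose walk $w$ runs from $e$ to $e'$. All its $Bg$ lanes follow one route of $Lq^2$ steps, in three phases.

1. In $S$ steps, change the shift from $\xi_e$ to $\xi_f$. Each coordinate moves at unit speed until it arrives.
2. Follow $rw+\xi_f$, using $r$ steps for each step of $w$.
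3. Change the shift to $\xi_{e'}$ as in the first phase. Between $S$ and $2S$ steps remain for this.

Cut the route into $L$ walks of $q^2$ steps, and place the lane's elements at the cuts. The claimed displacement bound holds.

Fix a point $x$ and a time $i\le q^2$, and let $Z$ count the walks at $x$ at time $i$. Each lane contributes through the $L$ route times $i+jq^2$, for $0\le j<L$.

At a given route time in phase 2, a contributing walk $w$ must lie in a given set of at most $(q+3)^2$ points at a given time. So at most $\kappa'(q+3)^2$ edges of $N'$ can contribute, each with probability at most $S^{-2}$.

Only $CL/q$ of the route times fall in phases 1 and 3. The same bound on the number of edges holds there. Each coordinate of the shift equals its initial value plus or minus the elapsed time, or its final value. So each edge contributes with probability at most $9S^{-2}$.

Finally, at most $2\kappa'$ elements of $N'$ share a position, and each produces at most $Cq^{158}\le BgL/q$ constant walks. Altogether,

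$$\mathbb EZ\le(1+C/q)\frac{\kappa'BgL}{r^2}\le16q^{-2}(1+C'/q)\,\kappa'.$$

Write $Z$ as a sum over the elements and edges of $N'$. Each summand lies between $0$ and $BgL=q^{218}$, and shares a shift with at most $Cq^{25}$ others. Hence $\operatorname{Var}Z\le Cq^{243}\,\mathbb EZ$. Chebyshev's inequality gives

$$\Pr[Z>\mathbb EZ+\kappa'q^{-3}]\le Cq^{247}/\kappa'\le Cq^{-753}.$$

This event depends only on shifts of elements and edges within distance $Cq^2$ of $x/r$. It shares shifts with at most $C(q^2r)^2q^2\le Cq^{226}$ other such events.

The Lovász local lemma [3] states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$. It applies here and gives the layout. □

## D Proof of Lemma 5

In this proof, constants may depend on $q_0$ and $\kappa_0$.

**Bits.** Encode a symbol of $\Sigma_{q_0}$ by the values of all $q_0$ linear forms on it. Distinct symbols then differ in exactly half their bits. Give each variable one such word of bits, and each check one word for each of its variables.

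To restrict an element's bits $y$ to a list of allowed words, add a selector bit $u_w$ for the encoding $w$ of each symbol or tuple. Use the quadratic penalty

$$J_1\Big[\Big(\sum_wu_w-1\Big)^2+\sum_i\Big(y_i-\sum_ww_iu_w\Big)^2+\sum_{w\text{ not allowed}}u_w\Big].$$

It vanishes on exactly one state for each allowed word, and is at least $J_1$ otherwise. A variable allows all symbols, and a check allows $R_a$. Connect each bit of a variable to its copy in each adjacent check, with penalty $M_0/q_0$ for disagreement.

**Embedding.** Place the bits of $e$ at $p=\lfloor\operatorname{pos}(e)/q_0^2\rfloor$. Interacting bits are within distance one, and each point has boundedly many bits. Color the bits with a constant number $\chi$ of colors so that bits within distance ten have different colors.

Represent a bit at $p$ of color $i\in\{1,\dots,\chi\}$ by a *cross*. This is the set of nodes $(x,y)$ within distance $10\chi$ of $2\chi p$ that satisfy

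$$x-y=2\chi(p_1-p_2)+2i\quad\text{or}\quad x+y=2\chi(p_1+p_2)+2i+1.$$

Lines of different kinds share no node, by parity. Lines of the same kind coincide only if their colors agree, and crosses more than ten positions apart are too far away to meet. So the crosses are disjoint.

For two bits within distance one, possibly the same bit, the first line of one meets the second line of the other at the center of a unit square, well inside both crosses. The corners of that square are mutually adjacent. Thus every cross is connected, and interacting bits have adjacent crosses. The location bound holds with $\beta=2\chi/q_0^2$.

Penalize disagreement by $J_2$ on each edge of a spanning tree of each cross. Put each two-bit penalty on one edge between the two crosses, and absorb one-bit terms into tree edges.

Let $C_*$ bound the number of nodes of an element. Choose $M_0\ge4C_*q_0^{70}$, then $J_1$ sufficiently large, and then $J_2$ sufficiently larger. Call a state of an element *legal* if its crosses are constant and its selector penalty vanishes. When the element's node weights lie in $[-1,1]$, replacing an illegal state by a legal one improves $H$, whatever the other labels are.

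Subtract all penalties from the objective, and add a constant on each used edge. The edge potentials then lie in $[0,\alpha]$ for a constant $\alpha$. Unused edges get zero.

**The model.** If the node weights of $v$ lie in $[-1,1]$, let $S_v$ be its legal states, identified with $\Sigma_{q_0}$. Otherwise let $S_v$ contain all its states. Let $M_0t_v$ be its internal objective. Let $M_0t_a$ be the maximum, over the nodes of $a$, of its internal objective minus the connection penalties.

Changing one variable changes these penalties by at most $M_0$, as required. The map $\pi$ replaces states outside $S_v$ by a fixed legal state, and $\iota$ fills in the checks optimally. These maps satisfy (1) and the locality conditions.

When all node weights lie in $[-1,1]$, the term $t_v$ and the restriction of $t_a$ to $R_a$ vary by at most $2C_*/M_0\le q_0^{-70}$. A tuple outside $R_a$ pays a connection penalty of at least $M_0/2$. The gap is thus at least $\frac12-q_0^{-70}\ge\frac13+q_0^{-1/2}$. Every element is good with probability one. □

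## E Proof of Proposition 1

Cut $G$ by horizontal and vertical lines spaced $2K-1$ apart. At most $6n/K$ edges are cut. Each resulting rectangle lies in the ball of radius $K$ around one of its own nodes, so these centers are distinct.

Given $\mathbf x$, consider copying $\mathbf x^*$ into one rectangle, and sum the gains over all rectangles. Node terms and uncut edges contribute exactly as they do to $H(\mathbf x^*)-H(\mathbf x)$. Each cut edge changes the comparison by at most $3\alpha$. The gains of the updates at all $n$ centers therefore sum to at least

$$H(\mathbf x^*)-H(\mathbf x)-18\alpha n/K.$$

This proves the first claim. It also shows that after one random update, the expectation of the displayed quantity is at most $1-1/n$ times its previous value. The initial loss is at most $(4\alpha+1)n$, which gives the second claim. □
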